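# Optimal Rates for Learning Capability Models Without Enumerating States

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box AI agent can be assessed by learning a symbolic, stochastic model of its capabilities. Bramblett et al. (2025) showed that, given an optimal search procedure, Monte Carlo Query Synthesis learns such a model in the limit. We obtain a finite-sample rate in the same setting and show that it is optimal. The rate is governed by the *order* $k$ of the true model: the number of literals needed to determine which rule applies, plus the logarithm of the number of outcomes. With $n$ atoms and capability set $C$, our learner predicts every reachable transition to within a small $\varepsilon$ after
$$\widetilde O_k\big(|C|(n^k/\varepsilon+n^{k-1}/\varepsilon^2)\big)$$
executions, even if $2^n$ states are reachable. Effects may be unknown, correlated and arbitrarily long. Matching lower bounds show that both terms are necessary, even for rules without conditions. A parameter-free version converges almost surely for every model expressible in the vocabulary.

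## 1 Introduction

We study how often a black-box AI system (BBAI) must be run before its behavior can be predicted in every state it can reach. Bramblett et al. (2025) describe this behavior by a *capability model*, whose rules pair a logical condition with a distribution over effects. Their main result (Theorem 1) concerns their learner, Monte Carlo Query Synthesis (MCQS). It assumes that the true model is expressible in the vocabulary, that the revisitation bonus is positive, and that tree search returns optimal policies. It concludes that the variational distance on reachable transitions tends to zero almost surely.

That theorem gives no rate, and convergence can be very slow. Consider $n$ switches, each of which the agent can reliably turn on or off. MCQS returns a model that assigns probability zero to every unobserved transition, so its variational distance after $T$ executions is at least $1-T/(2^n|C|)$. Tabular estimation methods also pay for every state.

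A faster learner has to predict outcomes in states that it never visits. Two things make this difficult. The conditions of the rules are unknown. Effects are also only partly visible, since adding an atom that is already true leaves no trace. We find that the two difficulties have a common measure: doubling the number of outcomes costs as much as adding one literal to a condition.

This paper contributes: (1) a complexity parameter, the order, defined for every capability model (Sec. 2); (2) Fragment Query Synthesis (FQS), a learner that replaces optimal tree search by a shortest-path computation (Sec. 3); (3) a finite-sample bound on its worst-case error over reachable states, which yields almost-sure convergence with a rate (Sec. 4.1); and (4) lower bounds that match up to a logarithm for fixed order, for both the worst-case error and the variational distance (Sec. 4.2).

## 2 Formal Framework

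We keep the setting of Bramblett et al. (2025). The vocabulary has $n$ ground atoms, so symbolic states are vectors in $\{0,1\}^n$. A finite capability set $C$ is given. An *effect* $\eta$ makes some atoms true and some false, and leaves the others unchanged. We write $\mathrm{apply}(s,\eta)$ for the resulting state. A capability model $h$ specifies successor distributions $h(\cdot\mid s,c)$.

As in their theorem, the true model is expressible in the vocabulary. Thus each execution of $c$ from an environment state represented by $s$ gives an independent draw from a distribution $P(\cdot\mid s,c)$. The simulator starts at $s_0$. It can be reverted to any state it has visited, but cannot be placed anywhere else. We count all executions, including those used for travel.

### 2.1 Learning Objective

Let $\mathcal R$ be the set of states reachable from $s_0$, and let $\mathcal T$ be the set of positive-probability transitions out of $\mathcal R$. The variational distance and the worst-case error of $h$ are
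$$
\mathrm{VD}(h)=\frac1{|\mathcal T|}\sum_{(s,c,s')\in\mathcal T}|h(s'\mid s,c)-P(s'\mid s,c)|,
$$
$$
\mathrm{err}(h)=\max_{s\in\mathcal R,\;c\in C}\mathrm{TV}\big(h(\cdot\mid s,c),P(\cdot\mid s,c)\big),
$$
where TV is total variation distance. Always $\mathrm{VD}(h)\le\mathrm{err}(h)$.

A finite bound must account for states that are hard to reach. The *length* of a path is the sum of $1/P(s'\mid s,c)$ over its transitions. This is the expected cost of following the path while reverting after each unwanted outcome.

Let $\mathcal R(L,p)$ be the set of states reached from $s_0$ by a path of length at most $L$ whose transitions all have probability at least $p$. The *radius* $L^\star$ is the least $L\ge1$ such that every reachable state has a path of length at most $L$. Note that $\mathcal R(L,1/L)=\mathcal R$ whenever $L\ge L^\star$.

### 2.2 The Order of a Model

**Definition 1.** Let $s\in\mathcal R$ and $c\in C$. A set $t$ of atoms is a *certificate* for $(s,c)$ if there is a distribution $\mu$ over effects with the following property: for every $x\in\mathcal R$ that agrees with $s$ on $t$, $P(\cdot\mid x,c)$ is the law of $\mathrm{apply}(x,\eta)$ for $\eta\sim\mu$.

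Let $w(s,c)$ be the least size of a certificate and $b(s,c)$ the number of possible successors. The *order* of the model is
$$
\max_{s\in\mathcal R,\;c\in C}\Big(w(s,c)+\big\lceil\log_2(b(s,c)+1)\big\rceil\Big).
$$

Every expressible model has order at most $2n+1$. Suppose that each capability has mutually exclusive and exhaustive DNF conditions with at most $w$ literals per term, and at most $E$ effects per rule. Then the order is at most $w+\lceil\log_2(E+1)\rceil$, whatever the number of rules and the length of the effects. The vacuum-cleaner capability used as an example by Bramblett et al. has order at most 4. The switch model above has order 1.

## 3 Fragment Query Synthesis

FQS measures how capabilities act on small sets of atoms. It assembles these fragments into predictions for unvisited states, and it queries the agent where fragments are missing or predictions conflict.

### 3.1 Recovering Outcomes from Fragments

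A *cube* on a set $u$ of atoms is the set of all states with prescribed values on $u$. Effects act on each atom separately. So if $t$ is a certificate for $(s,c)$ and $Q$ is a cube on $u$, then
$$
P(Q\mid x,c)=P(Q\mid s,c)\quad\text{for all }x\in\mathcal R\text{ agreeing with }s\text{ on }t\cup u. \tag{1}
$$
Small cubes determine a distribution with few outcomes, in the following quantitative sense. All proofs are in Appendix A.

**Lemma 1.** *Let $\rho,\rho'$ be nonnegative measures on $\{0,1\}^n$ whose supports together have at most $m$ points, and let $|\mathrm{supp}\,\rho|<2^g$. Suppose that $|\rho(Q)-\rho'(Q)|\le\theta$ for*

1. *every cube $Q$ on fewer than $g$ atoms, and*
2. *every cube $Q$ on at most $g$ atoms with $\rho(Q)=0$.*

*Then $\|\rho-\rho'\|_1\le(2m+1)^g\theta$.*

For cubes on exactly $g$ atoms, which are the most numerous, the lemma only asks us to tell probability $0$ from probability $\theta$. This takes about $1/\theta$ samples rather than $1/\theta^2$, which explains the two terms in our rate.

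### 3.2 Records and Candidates

The inputs of FQS are an integer $k\ge1$, a length $L\ge1$, and $\varepsilon,\delta\in(0,1)$. Put
$$
K=2^{k(k+2)},\qquad \gamma=\frac{\varepsilon}{19K},\qquad \gamma_0=\frac{\gamma}{2^{k+5}K},
$$
$$
B=2|C|(4n+1)^k,\qquad \lambda=\ln\frac{2B\big((2n+1)^k+L\big)}{\delta}.
$$

There are two *levels* $d\in\{k-1,k\}$, with scales $\phi_{k-1}(a)=a$ and $\phi_k(a)=\sqrt a$. For distributions $\rho,\rho'$ define
$$
\Delta_d^Q(\rho,\rho')=|\phi_d(\rho(Q))-\phi_d(\rho'(Q))|.
$$
This satisfies the triangle inequality and
$$
\Delta_d^Q(\rho,\rho')\le\phi_d(\mathrm{TV}(\rho,\rho')). \tag{2}
$$

A *level-$d$ probe* of $(x,c)$ executes $c$ from $x$ a total of $\lceil\lambda/\phi_d(\gamma_0)^2\rceil$ times. It stores a *record* consisting of $x$, $c$, $d$ and the empirical successor distribution $\widehat P$.

Now fix a pair $(s,c)$.

- A record *matches* a set $J$ of atoms if its capability is $c$ and its state agrees with $s$ on $J$.
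- The pair is *novel at level $d$* if some $J$ with $|J|\le d$ is matched by no level-$d$ record.
- A *test for* a set $t$ of atoms is a triple $(d,Q,\widehat P)$, where $Q$ is a cube on some $u$ with $|t|+|u|\le d$, and $\widehat P$ is a level-$d$ record matching $t\cup u$.

If the pair is novel at neither level, FQS builds a list of *candidates*.

1. Enumerate all triples $(t,I,\rho_I)$, where $t$ and $I$ are sets of atoms with $|t|<k$ and $|I|<2^k$, and $\rho_I$ is a distribution on $\{0,1\}^I$. Require $\rho_I$ to have fewer than $2^{k-|t|}$ support points, with weights that are multiples of $1/\lceil2^k/\gamma_0\rceil$.
2. Separately for each atom $i\notin I$, assign a value of $i$ to each support point. The resulting distribution on $\{0,1\}^{I\cup\{i\}}$ must satisfy $\Delta_d^Q(\cdot,\widehat P)\le2\phi_d(\gamma_0)$ on every test for $t$ whose cube involves only these atoms. Take the first assignment that does so. Discard the triple if there is none.
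3. Join the assignments to obtain a distribution $\rho$ on $\{0,1\}^n$. List $(t,\rho)$ if $\Delta_d^Q(\rho,\widehat P)\le\phi_d(\gamma)$ on every test for $t$.

For fixed $k$, this takes time polynomial in $n$, $1/\varepsilon$ and the size of the records.

The pair is *disputed at level $d$* if there are listed candidates $(t,\rho)$, $(t',\rho')$ and a cube $Q$ on some $u$ such that
$$
\max(|t|,|t'|)+|u|\le d\qquad\text{and}\qquad\Delta_d^Q(\rho,\rho')>6\phi_d(\gamma).
$$
It is *settled* if it is neither novel nor disputed at either level. For a settled pair, $\hat h(\cdot\mid s,c)$ is the first listed distribution. If the list is empty or the pair is unsettled, $\hat h$ predicts no change. The records therefore represent $\hat h$ implicitly.

### 3.3 Query Synthesis and Execution

Starting with no records, FQS repeats the following steps.

1. Consider the graph with an edge from $s$ to $s'$, of length $1/\hat h(s'\mid s,c)$, whenever $(s,c)$ is settled and $\hat h(s'\mid s,c)\ge2\varepsilon$. Let $D$ be the set of states within distance $2L$ of $s_0$.
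2. If every pair in $D\times C$ is settled, return $(\hat h,D)$.
3. Otherwise choose an unsettled pair in $D\times C$ and follow a shortest path to its state. Attempt an edge of length $a$ up to $\lceil2\lambda a\rceil$ times, reverting after each unwanted outcome. If all attempts fail, abort and return $D=\emptyset$.
4. Probe the pair at a level at which it is novel or disputed.

## 4 Results

### 4.1 Upper Bounds

Our main theorem bounds the cost of FQS without reference to the number of reachable states.

**Theorem 1.** *On every model, FQS stops after at most*
$$
2^{O(k^2)}\,|C|\left(n^kL+\frac{n^k}{\varepsilon}+\frac{n^{k-1}}{\varepsilon^2}\right)\log\frac{2n|C|L}{\delta}
$$
*executions. If the true model has order at most $k$, then with probability at least $1-\delta$ the output satisfies $\mathcal R(L,3\varepsilon)\subseteq D\subseteq\mathcal R$ and*
$$
\mathrm{TV}\big(\hat h(\cdot\mid s,c),P(\cdot\mid s,c)\big)\le\varepsilon\qquad\text{for all }s\in D,\ c\in C.
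$$
*In particular, if $\varepsilon\le1/(3L^\star)$, the choice $L=1/(3\varepsilon)$ gives $\mathrm{VD}(\hat h)\le\mathrm{err}(\hat h)\le\varepsilon$ using $\widetilde O_k\big(|C|(n^k/\varepsilon+n^{k-1}/\varepsilon^2)\big)$ executions.*

For the switch model, take $k=1$ and $L=n$. Any fixed accuracy then costs $\widetilde O(|C|n^2)$ executions, compared with $\Omega(|C|2^n)$ for MCQS.

Predicting the trajectories of policies requires no bound on the radius.

**Corollary 1.** *Let $\varepsilon\le1/3$ and $L=1/(3\varepsilon)$. On the event of Theorem 1, for every horizon $H$ and every history-dependent policy, the laws of the $H$-step trajectory from $s_0$ under $\hat h$ and $P$ are within total variation distance $2^{k+2}H\varepsilon$.*

The learner need not know the order or the radius. The next theorem recovers the conclusion of Bramblett et al. for all expressible models, with a rate and in the stronger error measure.

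**Theorem 2.** *There is a learner with no input parameters whose $i$th stage uses at most $T=2^i$ executions and returns a model $h_i$ with the following guarantee. Let $k$ be the true order, let $\Lambda=|C|\log_2^3(2n|C|T)$, and let*
$$
\varepsilon_T=2^{O(k^2)}\left(\frac{\Lambda n^k}{T}+\sqrt{\frac{\Lambda n^{k-1}}{T}}\right).
$$
*If $\varepsilon_T\le1/L^\star$, then $\mathrm{err}(h_i)\le\varepsilon_T$ with probability at least $1-1/T$. Consequently, for every expressible model,*
$$
\mathrm{VD}(h_i)\le\mathrm{err}(h_i)=O\big(T^{-1/2}\log^{3/2}T\big)\quad\text{almost surely}.
$$

### 4.2 Lower Bounds

**Theorem 3.** *Fix $k$, let $n$ be sufficiently large, and let $|C|\ge n$. Consider learners that use at most $T$ executions and succeed with probability at least $3/4$ on every model in the stated class.*

*(a) Let $k=w+g$ with $w\ge0$ and $g\ge2$, and let $\varepsilon\le1/10$. Consider the models of radius at most $k$ in which every reachable pair has $w(s,c)\le w$ and $b(s,c)<2^g$. Achieving $\mathrm{err}\le\varepsilon$ requires*
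$$T=\Omega_k\big(|C|(n^k/\varepsilon+n^{k-1}/\varepsilon^2)\big).$$

*(b) Let $k\ge4$, $\varepsilon\le1/256$ and $L\ge A_k\log n$, for a suitable constant $A_k$. On models of order at most $k$ and radius at most $L$, achieving $\mathrm{VD}\le\varepsilon$ requires*
$$T=\Omega_k\big(|C|(n^kL+n^{k-1}/\varepsilon^2)\big).$$

In these ranges, and for small $\varepsilon$, Theorem 1 is therefore minimax optimal up to one logarithm over models of order at most $k$ and radius at most $1/(3\varepsilon)$. This holds for both error measures.

Part (a) applies to every split of $k$ with $g\ge2$, so both summands in Definition 1 are needed. Taking $w=0$ shows that correlated effects alone force a cost of order $n^g$ per capability.

## 5 Related Work

The framework, the variational-distance objective and the use of disagreement to choose capability queries are taken from Bramblett et al. (2025). Active estimation of tabular models is studied by Tarbouriech et al. (2020), and anytime-valid verification of unknown MDPs by Kueffner et al. (2026). These methods estimate each state-action pair separately.

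Work on compact models restricts the conditions or the effects. Strehl, Diuk and Littman (2007) and Diuk, Li and Leffler (2009) learn factored models with unknown bounded parent sets, assuming that the successor's variables are conditionally independent. Walsh et al. (2009) learn the probabilities of ambiguous effects when the list of effects is given. Juba and Stern (2022) assume independent effects on atoms, and Mordoch et al. (2024) treat deterministic conditional effects. Closest in its treatment of effects is the work of Deng and Juba (2023), who learn correlated effect distributions of bounded support from low-order moments. Their setting is offline, and completeness is relative to the distribution of example trajectories. To our knowledge, no matching bounds were known for actively learning unknown conditions together with unknown correlated effects.

Several of our tools have earlier sources. The exact fact behind Lemma 1, that a distribution on fewer than $2^g$ points is determined by its $g$-wise marginals, is due to Kahle (2010). Related halving arguments appear in population recovery (Wigderson and Yehudayoff 2012). Probing until all surviving predictors agree follows the KWIK framework (Li, Littman and Walsh 2008) and the meteorologists algorithm of Diuk et al. Our novelty test is that of width-based search (Lipovetzky and Geffner 2012), and Theorem 2 uses the adaptation method of Lepski (1990).

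## 6 Conclusions and Future Work

For fixed order, the number of executions needed to learn a capability model is polynomial in the vocabulary size, the number of capabilities, the radius and $1/\varepsilon$. We determined it up to a logarithm for small $\varepsilon$. It remains open to find the best dependence on $k$, and the exact cost when the radius is much larger than $1/\varepsilon$. Extracting a short, readable rule set from the records is another natural problem.

## Appendix A. Formal Proofs

We first prove the recovery lemma, then bound the number of probes and the error of settled pairs. These results give the upper bounds. The lower bounds are proved last and are independent of the rest.

### A.1 Recovery from Fragments

**Proof of Lemma 1.** We use induction on $g$. If $g=0$, then $\rho=0$, and hypothesis 2 applied to the whole space gives $\|\rho'\|_1\le\theta$.

Let $g\ge1$. Let $z$ be a coordinatewise majority of the points of $\mathrm{supp}\,\rho$, ignoring their weights and breaking ties arbitrarily. Each half-cube $H_i=\{y:y_i\ne z_i\}$ contains fewer than $2^{g-1}$ of these points.

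The intersection of $H_i$ with a cube on $j$ atoms is either empty or a cube on at most $j+1$ atoms. So the restrictions of $\rho$ and $\rho'$ to $H_i$ satisfy the hypotheses with $g-1$ in place of $g$.

At most $m$ of these half-cubes suffice to cover all points of the two supports other than $z$. By induction,
$$
A:=\sum_{y\ne z}|\rho(y)-\rho'(y)|\le m(2m+1)^{g-1}\theta.
$$
Hypothesis 1 for the whole space gives $|\rho(z)-\rho'(z)|\le\theta+A$. Hence $\|\rho-\rho'\|_1\le\theta+2A\le(2m+1)^g\theta$. ∎

In the applications below, $g\le k$ and each distribution has fewer than $2^k$ support points. Thus $(2m+1)^g\le K$.

### A.2 Counting Probes

The next bound holds for every model and every sequence of observations.

**Lemma 2.** *FQS makes at most $|C|(4n+1)^d$ probes at level $d$.*

*Proof.* A *slot* is a tuple $(c,J,v,u)$, where $c\in C$, $J$ is a set of at most $d$ atoms, $v\in\{0,1\}^J$, and $u\subseteq J$. The number of slots is
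$$|C|\sum_{j\le d}\binom nj4^j\le|C|(4n+1)^d.$$
The records *in* a slot are the level-$d$ records for $c$ whose state equals $v$ on $J$. The slot is *split* if two of its records satisfy $\Delta_d^Q>2\phi_d(\gamma)$ for some cube $Q$ on $u$. Records are never removed, so a slot becomes nonempty at most once and becomes split at most once.

A probe of a novel pair makes some slot with $u=\emptyset$ nonempty. Charge the probe to that slot.

Now consider a probe of a disputed pair $(s,c)$, with witnesses $(t,\rho)$, $(t',\rho')$ and a cube $Q$ on $u$. Both distributions have total mass one, so $u\ne\emptyset$. The new record is more than $3\phi_d(\gamma)$ in $\Delta_d^Q$ from one of the two candidates, say $(t,\rho)$.

Consider the slot $(c,t\cup u,s|_{t\cup u},u)$. It was nonempty before the probe, because the pair was not novel. Since $(t,\rho)$ was listed, each earlier record in the slot is within $\phi_d(\gamma)$ of $\rho$ on every cube on $u$. So the slot was not split before the probe, and it is split afterwards. Charge the probe to it.

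No slot is charged twice. ∎

### A.3 Accuracy of Settled Pairs

Call a level-$d$ record of $(x,c)$ *accurate* if $\Delta_d^Q(\widehat P,P(\cdot\mid x,c))\le\phi_d(\gamma_0)$ for every cube $Q$ on at most $k$ atoms. We show that accurate records give accurate predictions, also in states that were never visited.

**Lemma 3.** *Suppose that the order is at most $k$ and all records are accurate. If $s\in\mathcal R$ and $(s,c)$ is settled, then $\mathrm{TV}(\hat h(\cdot\mid s,c),P(\cdot\mid s,c))\le\varepsilon$.*

*Proof.* Write $\rho^\star=P(\cdot\mid s,c)$. Choose a certificate $t$ with $|\mathrm{supp}\,\rho^\star|<2^g$, where $g=k-|t|\ge1$. By (1), every test for $t$ satisfies
$$
\Delta_d^Q(\rho^\star,\widehat P)\le\phi_d(\gamma_0). \tag{3}
$$

*Step 1: some listed candidate is close to $\rho^\star$.* Round the weights of $\rho^\star$ to the grid of Sec. 3.2, preserving their sum and adding no support points. This gives a distribution $\bar\rho$ with $\mathrm{TV}(\bar\rho,\rho^\star)\le\gamma_0$. By (2) and (3), $\bar\rho$ is within $2\phi_d(\gamma_0)$ on every test for $t$.

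Any $b$ distinct binary vectors are separated by at most $b-1$ coordinates, since each coordinate can be chosen to split a remaining class. Choose such a set $I$ for $\mathrm{supp}\,\bar\rho$. The triple consisting of $t$, $I$ and the marginal of $\bar\rho$ on $I$ is enumerated. It is not discarded, because $\bar\rho$ itself supplies an acceptable assignment for every $i\notin I$.

Fix $i\notin I$. Compare the extension chosen by FQS with the marginal of $\bar\rho$ on $I\cup\{i\}$. Since the pair is not novel, every cube on at most $d-|t|$ of these atoms occurs in a level-$d$ test for $t$. On such a cube the two distributions are within $4\phi_d(\gamma_0)$. Therefore:

- their probabilities differ by at most $4\gamma_0$ on cubes on fewer than $g$ atoms;
- on a cube on at most $g$ atoms, if one probability is zero, the other is at most $16\gamma_0$.

By Lemma 1, their $\ell_1$ distance is at most $16K\gamma_0$.

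The support points are distinct on $I$, so a point of weight $a$ that receives the wrong value of atom $i$ contributes $2a$ to this distance. Hence every point of weight greater than $8K\gamma_0$ receives the correct value of every atom. The joined distribution $\rho$ thus satisfies
$$
\mathrm{TV}(\rho,\rho^\star)\le(2^k-1)\,8K\gamma_0+\gamma_0\le\gamma/4.
$$
By (2) and (3), it is within $\phi_d(\gamma/4)+\phi_d(\gamma_0)\le\phi_d(\gamma)$ on every test for $t$. So $(t,\rho)$ is listed.

*Step 2: all listed candidates are close to one another.* Let $(t_1,\rho_1)$ and $(t_2,\rho_2)$ be listed, with $|t_1|\ge|t_2|$, and put $g_1=k-|t_1|$. Then $|\mathrm{supp}\,\rho_1|<2^{g_1}$.

There is no dispute at level $k-1$, so $|\rho_1(Q)-\rho_2(Q)|\le6\gamma$ on cubes on fewer than $g_1$ atoms. There is none at level $k$, so $\rho_2(Q)\le36\gamma$ on cubes on at most $g_1$ atoms with $\rho_1(Q)=0$. Lemma 1 gives $\mathrm{TV}(\rho_1,\rho_2)\le18K\gamma$.

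Together, the two steps bound the error of the first listed candidate by $18K\gamma+\gamma/4\le\varepsilon$. ∎

### A.4 Convergence Rates

We now combine the two preceding lemmas with the cost of travel.

**Proof of Theorem 1.**

*Cost.* By Lemma 2 there are fewer than $B$ probes, and so at most $B$ trips. Every edge has length at least one. A trip therefore has at most $2L$ edges and, as $\lambda\ge1$, uses at most $6\lambda L$ executions. The total cost is at most
$$
6\lambda LB+|C|(4n+1)^k\Big\lceil\frac\lambda{\gamma_0}\Big\rceil+|C|(4n+1)^{k-1}\Big\lceil\frac\lambda{\gamma_0^2}\Big\rceil. \tag{4}
$$
Since $\gamma_0=2^{-O(k^2)}\varepsilon$, this is the stated bound.

*Records.* Let $\hat p$ be the mean of $m$ independent Bernoulli($p$) variables. Binary relative entropy satisfies both $\mathrm{kl}(a,p)\ge2(a-p)^2$ and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$. So at either level, Chernoff's bound gives
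$$
\Pr\big(|\phi_d(\hat p)-\phi_d(p)|>\tau\big)\le2e^{-m\tau^2}.
$$
There are at most $(2n+1)^k$ cubes on at most $k$ atoms. Conditioning on the history before each probe, we see that some record is inaccurate with probability at most $2B(2n+1)^ke^{-\lambda}$.

*Travel.* Suppose that all records so far are accurate. By Lemma 3, an edge leaving a reachable state with predicted probability $\hat p\ge2\varepsilon$ has true probability at least $\hat p-\varepsilon\ge\hat p/2$. Induction along paths gives $D\subseteq\mathcal R$. All attempts at such an edge fail with probability at most $e^{-\lambda}$. So the probability of aborting while all records are accurate is at most $2LBe^{-\lambda}$. The two failure probabilities sum to at most $\delta$.

*Coverage.* Outside these failure events, FQS returns with every pair in $D\times C$ settled, and Lemma 3 gives the error bound on $D$.

Consider a true path from $s_0$ of length at most $L$ whose transition probabilities are all at least $3\varepsilon$. If a transition of probability $p$ on this path starts in $D$, its predicted probability is at least $p-\varepsilon\ge\max(2\varepsilon,2p/3)$. It is therefore an edge of length at most $3/(2p)$. By induction, every state on the path is within distance $3L/2$ of $s_0$ and lies in $D$. Thus $\mathcal R(L,3\varepsilon)\subseteq D$.

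The last assertion follows from $\mathcal R(L,1/L)=\mathcal R$ for $L\ge L^\star$. ∎

**Proof of Corollary 1.** For $s'\sim P(\cdot\mid s,c)$, the expectation of $1/P(s'\mid s,c)$ is $b(s,c)<2^k$. So under any policy, a true $H$-step trajectory has expected length at most $2^kH$. By Markov's inequality, its length exceeds $L$ with probability at most $3\cdot2^kH\varepsilon$. Otherwise it stays in $\mathcal R(L,3\varepsilon)\subseteq D$.

Couple the true and predicted trajectories maximally at each step. They first separate from a state in $D$ with probability at most $H\varepsilon$. The two probabilities sum to at most $2^{k+2}H\varepsilon$. ∎

To remove the input parameters, we run FQS with many settings and intersect the resulting confidence sets.

**Proof of Theorem 2.** At stage $i$, consider each $(\kappa,j)\in\{1,\dots,i\}^2$. Run FQS with order parameter $\kappa$ and with
$$L=2^j,\qquad\varepsilon=2^{-j}/3,\qquad\delta=1/(i^2T),$$
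provided that the bound (4) is at most $T/i^2$. The stage costs at most $T$ executions. With probability at least $1-1/T$, all runs with $\kappa\ge k$ satisfy the conclusion of Theorem 1. Assume this event.

Fix $(s,c)$. Each run whose set $D$ contains $s$ supplies a closed TV ball of radius $2^{-j}/3$ around its prediction. Let $\hat\kappa\ge1$ be the least integer such that the balls from all runs with $\kappa\ge\hat\kappa$ have a common point, where an empty family imposes no constraint. Let $h_i(\cdot\mid s,c)$ be such a point.

For reachable $s$, the true distribution lies in every ball with $\kappa\ge k$, so $\hat\kappa\le k$. Suppose that run $(k,j)$ is performed and $2^j\ge L^\star$. Then its set $D$ equals $\mathcal R$, and each of its balls contains both the output and the truth. Hence $\mathrm{err}(h_i)\le2^{-j}$.

It remains to choose $j$. For $j\le i$, the bound (4) for run $(k,j)$, multiplied by $i^2$, is at most
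$$a_k\Lambda\,(n^k2^j+n^{k-1}4^j),$$
where $2^k\le a_k=2^{O(k^2)}$. Take the leading factor in $\varepsilon_T$ to be $4a_k$. If $\varepsilon_T\le1/L^\star$, choose $j\ge1$ with $1/\varepsilon_T\le2^j\le2/\varepsilon_T$. Then $k\le i$, $j\le i$, $2^j\ge L^\star$, and the displayed quantity is at most $T$. So the run is performed, and $\mathrm{err}(h_i)\le\varepsilon_T$.

Every expressible model has finite order and radius, and $\sum_i2^{-i}<\infty$. The Borel–Cantelli lemma gives the almost-sure statement. ∎

### A.5 Hiding a Condition in Correlated Effects

The lower bounds rest on two effect distributions that can be told apart only in one configuration.

For $r\ge1$ and $A\subseteq[r]$, define a linear map $\Gamma_A$ on $\mathbb F_2^r$ by
$$
\Gamma_A(\beta)_j=\begin{cases}\beta_j+\beta_{j+1},&j\in A,\\ \beta_j,&j\notin A,\end{cases}
$$
with indices taken cyclically.

**Lemma 4.** *If $A\ne[r]$, then $\Gamma_A$ is invertible. The image of $\Gamma_{[r]}$ is the set of vectors of even weight.*

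*Proof.* Suppose that $\Gamma_A(\beta)=0$ and $j\notin A$. Then $\beta_j=0$. Moving backwards around the cycle, each coordinate is zero or equal to the next one, so $\beta=0$. For $A=[r]$, the kernel consists of the two constant vectors, and every image vector has even weight. Counting dimensions finishes the proof. ∎

Let $q=\lfloor n/(8k)\rfloor$. Take $r$ *outcome blocks* and $w$ *condition blocks* of $q$ atoms each, where $r+w\le k$. All of these atoms are initially true, and the other atoms are unused.

For each block and each atom in it, a *setter* capability makes that atom false and the rest of its block true. The remaining capabilities, at least $|C|/2$ of them, are *trials*. Trials will only add atoms of outcome blocks. The reachable states are therefore those with at most one false atom per block, and the radius is at most $k$.

Mark one atom in each block. For $\beta\in\mathbb F_2^r$ define two effects.

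- The *plain effect* adds all atoms of outcome block $j$ when $\beta_j=0$.
- The *twisted effect* does the same on unmarked atoms. It adds the marked atom of outcome block $j$ exactly when $\beta_j+\beta_{j+1}=0$.

In a reachable state, let $A$ be the set of outcome blocks whose marked atom is false. A false atom in outcome block $j$ stays false under the plain effect exactly when $\beta_j=1$. It stays false under the twisted effect exactly when $\Gamma_A(\beta)_j=1$. Suppose that $\beta$ is uniform on $\mathbb F_2^r$ or on $\mathbb F_2^r\setminus\{0\}$. By Lemma 4, the two effects then give the same successor distribution unless $A=[r]$.

**Proof of Theorem 3(a).** We compare a null model with a family of alternatives. An alternative is indexed by a trial $c^\star$ and a choice of marks. It changes the rule of $c^\star$ when all $w$ marked condition atoms are false. These $w$ atoms form a certificate for $c^\star$, and the other capabilities have empty certificates.

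In both families below, an alternative differs from the null model at a single reachable *special pair*: the trial $c^\star$ in the state whose false block atoms are exactly the marked ones. There are $M\ge q^{r+w}|C|/2$ alternatives, with distinct special pairs. So some special pair is executed at most $T/M$ times in expectation under the null model. Fix the corresponding alternative.

Put $\theta=5\varepsilon\le1/2$. The two successor distributions at the special pair will be at TV distance at least $\theta/2>2\varepsilon$. No output is then correct for both models, so the laws of the learner's output must be at TV distance at least $1/2$.

*First term.* Take $r=g$. In the null model, a trial does nothing with probability $1-\theta$. Otherwise it *fires*, applying the plain effect for a uniform nonzero $\beta$. The changed rule uses the twisted effect instead.

Doing nothing coincides with the plain effect for $\beta=(1,\dots,1)$, so an ordinary pair has at most $2^g-1$ successors. The special pair has at most $2^{g-1}+1\le2^g-1$. Given that the trial fires there, the vector of surviving false atoms has odd weight with probability greater than $1/2$ in the null model. In the alternative it never has odd weight. The TV distance is therefore at least $\theta/2$.

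Couple the two runs so that they agree until the trial fires at the special pair. This event has probability at most $\theta T/M$. Hence $T\ge M/(2\theta)=\Omega_k(|C|n^k/\varepsilon)$.

*Second term.* Take $r=g-1$. In the null model, a trial applies the plain effect for $\beta$ uniform on $\mathbb F_2^r$. The changed rule uses the twisted effect with probability $\theta$ and the plain effect otherwise. Every pair has at most $2^{g-1}$ successors.

At the special pair, the null probabilities are $2^{-r}$. The alternative probabilities are $(1\pm\theta)2^{-r}$, according to parity. The TV distance is $\theta/2$, and the KL divergence from null to alternative is $-\frac12\ln(1-\theta^2)\le\theta^2$. The chain rule and Pinsker's inequality give
$$\tfrac12\le\sqrt{\theta^2T/(2M)}.$$
Hence $T=\Omega_k(|C|n^{k-1}/\varepsilon^2)$.

The larger of the two bounds is at least half their sum. ∎

### A.6 Lower Bound for the Variational Distance

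One wrong pair has little effect on an average. We therefore make the special pair the only entrance to a large region.

**Proof of Theorem 3(b).**

*First term.* Start from the first family of Sec. A.5, with $r=2$, $w=k-2$ and $\theta=6/L$. Blocks 1 and 2 are the outcome blocks. Let $\ell=\lceil\log_2(12(k+3)q^k)\rceil$.

Add stage atoms $f_0,\dots,f_{k+3}$, exactly one of which is true, initially $f_0$. Also add pointers $y_{j,i}$ for $j\le2$ and $i\le q$, switches $z_1,\dots,z_\ell$, and atoms $\sigma_0,\sigma_1$, all initially false. Capabilities now act as follows, and do nothing in all other cases.

- At stage $j-1$, for $1\le j\le k$, setter $(j,i)$ makes atom $i$ of block $j$ false and advances the stage. If $j\le2$, it also adds $y_{j,i}$.
- At stage $k$, a trial acts on the outcome blocks as in Sec. A.5. It also makes every condition-block atom true and advances the stage.
- At stage $k+j$, for $j\in\{1,2\}$, a *checker* $(j,i)$ advances the stage if $y_{j,i}$ and atom $i$ of block $j$ are both true.
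- At the final stage $k+3$, each switch can be added by its own capability, and every trial adds $\sigma_e$. Here $e\in\{0,1\}$ is a further secret.

For large $n$, this uses at most $n$ atoms and leaves at least $|C|/2$ trials.

We check the order. Setters, checkers and switch capabilities are deterministic and have certificates of size at most 3. Trials have at most three successors, and the current stage atom is a certificate for every trial other than $c^\star$. For $c^\star$ there are two cases. If all marked condition atoms are false, they form a certificate of size $k-2$, because block $k$ has a false atom only at stage $k$. Otherwise, one true marked condition atom and the current stage atom form a certificate. The order is thus at most $\max(k,4)=k$.

The radius is at most $k+3/\theta+\ell+3$, which is at most $L$ when $A_k$ is large enough.

Passing both checkers requires both selected outcome atoms to be restored. This is possible only when the trial fires at the special pair. An alternative therefore has $2^{m}$ final-stage states with $m=\ell+1$, each with $|C|$ transitions. It has at most $4(k+3)q^k$ other states, each with at most $3|C|$ transitions. So $|\mathcal T|\le3\cdot2^\ell|C|$.

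Fix the special pair and compare $e=0$ with $e=1$. The two models share the $2^\ell$ final-stage states in which $\sigma_0$ and $\sigma_1$ are both false. In each such state, every trial has different deterministic successors in the two models. For any output, the errors on these two transitions sum to at least one. The two variational distances therefore sum to at least
$$\frac{2^\ell|C|/2}{3\cdot2^\ell|C|}=\frac16,$$
so they cannot both be at most $\varepsilon$.

Couple the runs on the null model and on these two alternatives until the trial fires at the special pair. The two success probabilities sum to at least $3/2$, so this event has probability at least $1/2$. For some special pair its probability is at most $\theta T/M$, where $M\ge q^k|C|/2$. Hence $T\ge ML/12=\Omega_k(|C|n^kL)$.

*Second term.* Return to the setters of Sec. A.5, with one outcome block and $k-2$ condition blocks. Start with one false atom in each condition block. Each condition block then always has exactly one false atom. Let $v$ be the tuple of these atoms.

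Let trial $c$ add each outcome atom $i$ independently with probability $\frac12+\theta\xi_{c,v,i}$, where $\theta=64\varepsilon\le1/4$ and the signs $\xi_{c,v,i}\in\{-1,1\}$ are unknown. The atoms of $v$ form a certificate, and each reachable pair has at most two successors. So the order and the radius are at most $k$.

There are $M\ge q^{k-1}|C|/2$ signs, each affecting a different single pair, and $|\mathcal T|\le8M$. Guess each sign by comparing the learned probability with $1/2$. A wrong guess implies an error of at least $\theta$ on the corresponding transition. Thus $\mathrm{VD}\le\varepsilon$ allows at most a fraction $8\varepsilon/\theta=1/8$ of wrong guesses. Allowing for failure, the expected fraction is at most $3/8$.

Now draw the signs uniformly and apply Assouad's argument. Flipping one sign changes the law of the run by a KL divergence of at most $16\theta^2$ times the expected number of executions of its pair. These expected numbers sum to at most $T$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong guesses is at least
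$$\tfrac12\Big(1-\sqrt{8\theta^2T/M}\Big).$$
Hence $T\ge M/(128\theta^2)=\Omega_k(|C|n^{k-1}/\varepsilon^2)$. Combining the two terms proves the claim. ∎

## Appendix B. Limitations

The guarantees are for a new learner. The switch example shows that they cannot hold for the pessimistic model returned by MCQS. We retain the assumption that the true model is expressible in the vocabulary.

Our bounds count executions of the agent. For fixed $k$, a prediction can be computed in polynomial time, but the shortest-path search may inspect exponentially many states of the learned model. The factor $2^{O(k^2)}$ is not optimized, and tabular estimation can be cheaper when the order is large or few states are reachable. The lower bounds assume $|C|\ge n$. We report no experiments.
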